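\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\setC}{\mathcal{C}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\argmin}{\operatorname{argmin}}
\newcommand{\inte}{\operatorname{int}}
\newcommand{\supp}{\operatorname{supp}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\title{On Convex-Constrained DCA with a Smooth First Component:\\ Corners, the KL Property, and a Dimension Threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the Difference-of-Convex Algorithm (DCA) for minimizing $g-h$ over a closed convex set $\setC$. The components are finite and convex, one of them is strongly convex, and the constrained objective has the Kurdyka--{\L}ojasiewicz (KL) property. Only $g$ is assumed to have a locally Lipschitz gradient. Subgradients of $h$ follow a selection rule that can always be met and is automatic for differentiable $h$. We determine when bounded DCA sequences must converge, for all polyhedra and all convex sets defined by finitely many $C^2$ inequalities with linearly independent active gradients. If such a set has a smooth boundary or dimension at most two, the sequences converge with the usual linear and sublinear KL rates. If it has a nonsmooth boundary and dimension three, they converge, but possibly arbitrarily slowly. If it has a nonsmooth boundary and dimension at least four, they can accumulate on a closed curve. In the counterexamples $g=\frac12\|\cdot\|^2$, $h$ is $C^1$, and the Polyak--{\L}ojasiewicz inequality holds on all of $\setC$. Nonconvergence also occurs on every positive semidefinite cone of order at least three.
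\end{abstract}

\noindent\textbf{MSC2020 subject classifications.} 90C26, 90C30, 65K05.

\section{Introduction}
We are concerned with the Difference-of-Convex (DC) program
\begin{equation}\label{P}
\min\{f(x):=g(x)-h(x):x\in\setC\}\tag{P}
\end{equation}
in the following setting.

\medskip\noindent
\fbox{\parbox{\dimexpr\textwidth-2\fboxsep-2\fboxrule\relax}{
(\textbf{Assumption A})
\begin{itemize}
\item $\setC\subset\R^n$ is closed and convex, and \eqref{P} has a solution.
\item $g,h:\R^n\to\R$ are convex, and their strong convexity moduli satisfy $\rho:=\rho_g+\rho_h>0$.
\item $g$ has a locally Lipschitz gradient.
\end{itemize}}}

\medskip\noindent
Write $\Phi:=f+\chi_\setC$, where $\chi_\setC$ is the indicator function of $\setC$. From $x^0\in\setC$, DCA \cite{PL97} computes
\[
y^k\in\partial h(x^k),\qquad x^{k+1}\in\argmin\{g(x)-\langle y^k,x\rangle:x\in\setC\}.
\]
If $g=\frac12\|\cdot\|^2$ and $h$ is differentiable, this is the projected gradient method $x^{k+1}=P_\setC(x^k-\nabla f(x^k))$. Convexity of $h$ then says that $f$ satisfies the descent lemma with constant $1$.

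Convergence of the whole sequence is usually derived from the Kurdyka--{\L}ojasiewicz (KL) property, as in \cite{ABS}. Le Thi, Huynh and Pham Dinh \cite{LHP} did this for subanalytic data when one DC component has a locally Lipschitz gradient. Unconstrained problems with smooth $g$ are also treated in \cite{AFV,AV}. Smoothness can be avoided by imposing the KL property on a primal--dual potential involving $h^*$ \cite{BB,LPT}. This covers semialgebraic data, but it is a hypothesis on the decomposition and not on the objective alone. Under Assumption A the function $f$ is upper-$C^2$. Proximal and projected methods for this class appear in \cite{APT,KKL}, and a KL analysis on submanifolds appears in \cite{KL26}. Worst-case examples for the stationarity complexity of DCA are given in \cite{AKZ,GT}.

\paragraph*{Motivations}
Niu \cite[Theorems 4.9, 4.12, 4.13]{Niu} obtains convergence and rates for bounded sequences on every closed convex $\setC$, provided that $\Phi$ is a KL function and $\nabla h$ is locally Lipschitz. For $\setC=\R^n$, he shows that smoothness of $g$ serves equally well if $-y^k\in\partial^L(-h)(x^k)$, where $\partial^L$ is the limiting subdifferential. With a constraint, however, neither $g+\chi_\setC$ nor $h$ need be smooth. For this case, \cite[Remark 4]{Niu} requires $-\nabla g(x^{k+1})\in\partial^L(\chi_\setC-h)(x^k)$ and observes that this is hard to check. It is left undecided whether a constraint can actually destroy convergence. We show that it can, and that the outcome depends on the corners and the dimension of $\setC$.

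\paragraph*{Contributions}
\begin{itemize}
\item In \S\ref{sec:class}, we give a selection rule for $y^k$ that involves only $x^k$ and can always be met. We then classify polyhedra, and convex sets given by finitely many $C^2$ inequalities with independent active gradients. On such a set, Assumption A, the rule and the KL property guarantee convergence of bounded sequences if and only if the boundary is smooth or the dimension is at most three.
\item In \S\ref{sec:pos}, we prove the positive part through a two-step replacement for the relative error condition. For smooth boundaries, and for the above sets in dimension two, it also gives the linear and sublinear rates of \cite{Niu} with no smoothness of $h$.
\item In \S\ref{sec:neg}, we prove the negative part. Along a corner of $\setC$, DCA can imitate gradient descent on a function that is not KL, although $h$ is $C^1$ and $\Phi$ satisfies a global Polyak--{\L}ojasiewicz (PL) inequality. The function $h$ is built from infinitely many local perturbations, and no claim of failure is made for semialgebraic data.
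\end{itemize}

\section{Subgradient Selection and Geometry of the Constraint Set}\label{sec:class}

We assume from now on that $\inte\setC\neq\emptyset$, so that $n=\dim\setC$. This loses nothing. Restricting the data to the affine hull of $\setC$, and projecting $y^k$ accordingly, preserves the iterates and the hypotheses below. Conversely, an example with $g=\frac12\|\cdot\|^2$ on the affine hull extends to $\R^n$ by making $f$ constant in the orthogonal directions.

Recall that $\Phi$ has the \emph{KL property} at $\bar x\in\setC$ if
\[
\varphi'(\Phi(x)-\Phi(\bar x))\,\dist(0,\partial^L\Phi(x))\ge1
\]
for all $x$ near $\bar x$ with $0<\Phi(x)-\Phi(\bar x)<\eta$. Here $\eta>0$, and $\varphi:[0,\eta)\to\R_+$ is continuous, concave, zero at $0$, and $C^1$ with $\varphi'>0$ on $(0,\eta)$. The \emph{exponent} is $\theta$ if $\varphi(r)$ is a multiple of $r^{1-\theta}$. The \emph{global PL inequality} states that, for some $\mu>0$,
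\begin{equation}\label{PL}
\tfrac12\dist(0,\partial^L\Phi(x))^2\ge\mu\,(\Phi(x)-\min\Phi),\qquad\forall x\in\setC.\tag{PL}
\end{equation}
It implies the KL property with exponent $\frac12$ at every point of $\setC$. Let $N_\setC$ denote the normal cone.

\medskip\noindent
\fbox{\parbox{\dimexpr\textwidth-2\fboxsep-2\fboxrule\relax}{
(\textbf{Assumption B})
\begin{itemize}
\item $\{x^k\}$ is well-defined and bounded, and $\Phi$ has the KL property at its cluster points.
\item For every $k$, the subgradient $y^k$ satisfies
\begin{equation}\label{S}
\dist(0,\partial^L\Phi(x^k))\le R_k:=\dist\big(0,\nabla g(x^k)-y^k+N_\setC(x^k)\big).\tag{S}
\end{equation}
\end{itemize}}}

\medskip\noindent
For $\setC=\R^n$, the rule $-y^k\in\partial^L(-h)(x^k)$ of \cite{Niu} implies \eqref{S}.

\begin{proposition}
Under Assumption A, every $y^k$ that maximizes $R_k$ over the compact set $\partial h(x^k)$ satisfies \eqref{S}. In particular, \eqref{S} holds if $h$ is differentiable at $x^k$.
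\end{proposition}
\begin{proof}
By maximality, $\langle\nabla g(x^k)-y,x-x^k\rangle\ge-R_k\|x-x^k\|$ for all $x\in\setC$ and $y\in\partial h(x^k)$. Also
\[
h(x)=h(x^k)+\max_{y\in\partial h(x^k)}\langle y,x-x^k\rangle+o(\|x-x^k\|).
\]
Hence $x^k$ is a local minimizer of $\Phi+(R_k+\delta)\|\cdot-x^k\|$ for each $\delta>0$. The limiting sum rule gives $\dist(0,\partial^L\Phi(x^k))\le R_k+\delta$.
\end{proof}

\begin{definition}[Smooth Points, Corners and Ridges]
Let $\bar x\in\setC$.
\begin{itemize}
\item $\bar x$ is a \emph{smooth point} if $\bar x\in\inte\setC$, or if each boundary point near $\bar x$ has a unique outer unit normal, which is a Lipschitz function of the point.
\item $\bar x$ is a \emph{corner of dimension} $m\le n-2$ if $\setC$ coincides near $\bar x$ with $\{x:z(x)\in K\}$. Here $z$ is a $C^2$ map into $\R^{n-m}$ with $z(\bar x)=0$ and $Dz(\bar x)$ onto, and $K\subset\R^{n-m}$ is a pointed closed convex cone with nonempty interior.
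\item A \emph{ridge point} is a corner of dimension $n-2$. Near it, $\setC=\{s\ge0,\ t\ge0\}$ for two $C^2$ functions with independent gradients. The sets $\setC\cap\{s=0\}$ and $\setC\cap\{t=0\}$ are the \emph{sides}, and $M:=\{s=t=0\}$ is the \emph{ridge}.
\end{itemize}
\end{definition}

The local description of a corner is the cone reducibility of Bonnans and Shapiro \cite{BS}.

\begin{theorem}[Classification]\label{thm:class}
Let $\setC$ have dimension $n$. Suppose that it is a polyhedron, or a convex set defined by finitely many $C^2$ inequalities whose active gradients are linearly independent at each point of $\setC$. Consider the DCA sequences on $\setC$ that satisfy Assumptions A and B.
\begin{enumerate}
\item[(i)] If all points of $\setC$ are smooth, or if $n\le2$, every such sequence converges, with the rates of Theorem \ref{thm:pos}(i).
\item[(ii)] If $\setC$ has a nonsmooth point and $n=3$, every such sequence converges, but the convergence can be arbitrarily slow.
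\item[(iii)] If $\setC$ has a nonsmooth point and $n\ge4$, some such sequence does not converge.
\end{enumerate}
The examples in (ii) and (iii) have $g=\frac12\|\cdot\|^2$ and $h\in C^1(\R^n)$, and satisfy \eqref{PL}.
\end{theorem}
\begin{proof}
In a polyhedron, the nonsmooth points lie in faces of dimension $n-2$. Each such face lies in exactly two facets, so its relative interior consists of ridge points. In the second class, a point with $j$ active constraints has $C^2$ coordinates in which $\setC$ is locally $\R^{n-j}\times\R^j_+$. It is smooth if $j\le1$ and a ridge point if $j=2$.

In both classes, therefore, a set with a nonsmooth point has a ridge point. Points that are neither smooth nor ridge points do not exist if $n\le2$, and form a countable set if $n=3$. Now apply Theorems \ref{thm:pos} and \ref{thm:neg}.
\end{proof}

\paragraph*{Discussion}
Convergence is thus guaranteed on Euclidean balls and half-spaces of every dimension. On orthants, boxes, simplices and $\ell_1$-balls, it is guaranteed exactly up to dimension three, and \eqref{PL} guarantees a linear rate exactly up to dimension two.

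\section{Convergence of DCA at Smooth Points and in Low Dimension}\label{sec:pos}

\begin{theorem}\label{thm:pos}
Let Assumptions A and B hold, and set $f^\star:=\lim f(x^k)$.
\begin{enumerate}
\item[(i)] Suppose that a cluster point $\bar x$ is a smooth point, or that $n=2$ and $\bar x$ is a ridge point. Then $x^k\to\bar x$ and $\sum_k\|x^{k+1}-x^k\|<\infty$. If the KL exponent at $\bar x$ is $\theta\in(0,\frac12]$, then $f(x^k)-f^\star$ and $\|x^k-\bar x\|$ are $O(q^k)$ for some $q\in(0,1)$. If $\theta\in(\frac12,1)$, then
\[
f(x^k)-f^\star=O\big(k^{\frac1{1-2\theta}}\big),\qquad\|x^k-\bar x\|=O\big(k^{\frac{1-\theta}{1-2\theta}}\big).
\]
\item[(ii)] If $n=3$ and all but countably many points of $\setC$ are smooth or ridge points, then $\{x^k\}$ converges.
\end{enumerate}
\end{theorem}

The proof rests on three lemmas, all under Assumptions A and B. Let $\omega$ be the cluster set, and put
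\[
r_k:=f(x^k)-f^\star,\quad\Delta_k:=\|x^{k+1}-x^k\|,\quad v^k:=\nabla g(x^k)-y^k,\quad\nu^{k+1}:=y^k-\nabla g(x^{k+1}).
\]
The vectors $\nu^{k+1}$ are bounded, and subproblem optimality gives $\nu^{k+1}\in N_\setC(x^{k+1})$. Let $L$ be a Lipschitz constant of $\nabla g$ on a closed ball containing the iterates. Then
\begin{equation}\label{eq:res}
\|v^k+\nu^{k+1}\|\le L\Delta_k,\qquad R_k\le L\Delta_k+\dist(\nu^{k+1},N_\setC(x^k)).
\end{equation}
Adding the subgradient inequalities for $g$ at $x^{k+1}$ and for $h$ at $x^k$ gives
\begin{equation}\label{eq:desc}
r_k-r_{k+1}\ge\frac\rho2\Delta_k^2+\langle\nu^{k+1},x^{k+1}-x^k\rangle,
\end{equation}
where both terms on the right are nonnegative. Hence $\Delta_k\to0$, the set $\omega$ is compact and connected, and $f=f^\star$ on $\omega$. If some $r_k$ vanishes, the sequence is eventually constant, so we assume $r_k>0$ for all $k$. The letter $A$ denotes positive constants, independent of $k$, that may change between occurrences.

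\subsection{A Two-Step Convergence Criterion}

\begin{lemma}\label{lem:two}
Let $\bar x\in\omega$, and suppose that
\begin{itemize}
\item[\textup{\textbf{(H)}}] there are $A\ge2$ and a neighborhood $U$ of $\bar x$ such that every large $k$ with $x^k\in U$ satisfies at least one of
\[
R_k\le A\Delta_k,\qquad R_{k+1}\le A\Delta_{k+1},\qquad r_{k+1}\le A(r_{k+1}-r_{k+2}).
\]
\end{itemize}
Then all conclusions of Theorem \ref{thm:pos}(i) hold.
\end{lemma}
\begin{proof}
Let $\varphi$ come from the KL property at $\bar x$. The function $\psi(r):=2\varphi(r/2)+2\sqrt r$ is concave, with $\psi'(r)=\varphi'(r/2)+r^{-1/2}$. Shrink $U$ so that the KL inequality applies at $x^k$ and $x^{k+1}$ whenever $k$ is large and $x^k\in U$. We claim that, for these $k$ and some $c>0$,
\begin{equation}\label{eq:two}
\psi'(r_k)^2\,(r_k-r_{k+2})\ge c.
\end{equation}
If $r_{k+2}\le(1-1/A)r_k$, this follows from $\psi'(r_k)^2\ge1/r_k$. Otherwise the third alternative in (H) fails, so $R_j\le A\Delta_j$ for some $j\in\{k,k+1\}$. Moreover $r_j>r_k/2$. By concavity, the KL inequality and \eqref{S},
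\[
A\Delta_j\,\psi'(r_k)\ge R_j\,\varphi'(r_j)\ge1.
\]
Since $r_k-r_{k+2}\ge\frac\rho2\Delta_j^2$, the claim follows.

From \eqref{eq:desc}, \eqref{eq:two} and concavity, with $A':=\sqrt{2/(\rho c)}$,
\[
\Delta_k\le\sqrt{\tfrac2\rho(r_k-r_{k+2})}\le A'\psi'(r_k)(r_k-r_{k+2})\le A'\big(\psi(r_k)-\psi(r_{k+2})\big).
\]
Choose a large $N$ such that $U$ contains the closed ball of radius $2A'\psi(r_N)$ about $x^N$. By telescoping and induction, all later iterates stay in this ball. Thus the sequence has finite length, and $\|x^k-\bar x\|\le2A'\psi(r_k)$ for $k\ge N$.

For exponent $\theta$, put $\vartheta:=\max\{\theta,\frac12\}$. Then $\psi(r)=O(r^{1-\vartheta})$, and \eqref{eq:two} gives $r_k-r_{k+2}\ge c'r_k^{2\vartheta}$ with $c'>0$. For $\vartheta=\frac12$ this is geometric decay. For $\vartheta>\frac12$, convexity of $r\mapsto r^{1-2\vartheta}$ yields $r_{k+2}^{1-2\vartheta}-r_k^{1-2\vartheta}\ge c'(2\vartheta-1)$. Summation gives the stated rates.
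\end{proof}

\subsection{Verification of the Criterion}

\begin{lemma}\label{lem:smooth}
Condition \textup{(H)} holds at every smooth point $\bar x\in\omega$.
\end{lemma}
\begin{proof}
Let $x^j$ and $x^{j+1}$ be near $\bar x$. If $x^{j+1}\in\inte\setC$, then $\nu^{j+1}=0$. If both points are on the boundary, then $\dist(\nu^{j+1},N_\setC(x^j))\le A\Delta_j$, because the unit normal is Lipschitz and $\nu^{j+1}$ is bounded. By \eqref{eq:res}, $R_j\le A\Delta_j$ unless step $j$ goes from the interior to the boundary. Two consecutive steps cannot both do so.
\end{proof}

At a ridge, the iterates may change sides at every step. The last term of \eqref{eq:desc} controls this when the ridge consists of cluster points.

\begin{lemma}\label{lem:ridge}
Let $\bar x\in\omega$ be a ridge point, and suppose that $M\cap U\subset\omega$ for some open neighborhood $U$ of $\bar x$. Then \textup{(H)} holds at some point $p\in M\cap U$.
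\end{lemma}
\begin{proof}
Shrink $U$ so that $s,t$ are part of a $C^2$ coordinate system around its closure. Since $f=f^\star$ on $M\cap U$, no iterate lies there. Let $k$ be large and $x^k$ close to a point $p\in M\cap U$, which will be chosen below.

As in Lemma \ref{lem:smooth}, $R_j\le A\Delta_j$ if step $j$ ends in $\inte\setC$, or begins and ends on the same side. Suppose that neither step $k$ nor step $j:=k+1$ is of this kind. Then $x^j$ and $x^{j+1}$ lie on different sides, say
\[
s(x^j)=0,\qquad\tau:=t(x^j)>0,\qquad t(x^{j+1})=0,\qquad\nu^{j+1}=-\lambda\nabla t(x^{j+1}),
\]
with $0\le\lambda\le A$. Taylor's formula for $t$ and \eqref{eq:res} give
\[
\tau\le A\Delta_j,\qquad\lambda\tau\le\langle\nu^{j+1},x^{j+1}-x^j\rangle+A\Delta_j^2,\qquad\|v^j\|\le A(\lambda+\Delta_j).
\]
Together with \eqref{eq:desc}, these yield
\[
\tau(\tau+\|v^j\|)\le A(\lambda\tau+\Delta_j^2)\le A(r_j-r_{j+1}).
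\]
The third alternative in (H) therefore follows if $p$ can be chosen so that $r_j\le A\tau(\tau+\|v^j\|)$. Setting the coordinate $t$ of $x^j$ to zero gives a point $p^j\in M\cap U$ with $\|x^j-p^j\|\le A\tau$ and $f(p^j)=f^\star$. There are two cases.

$\rhd$ Suppose that some point of $M\cap U$ has a neighborhood $V$ and a constant $b>0$ such that $\|v^i\|\ge b$ for all large $i$ with $x^i\in V$. Take this point as $p$. Since $f$ is locally Lipschitz, $r_j\le A\tau\le(A/b)\tau\|v^j\|$.

$\rhd$ Otherwise, every $p'\in M\cap U$ is the limit of a subsequence along which $v^i\to0$. Closedness of the graph of $\partial h$ gives $\nabla g(p')\in\partial h(p')$ for all these points. Take $p=\bar x$. Then
\[
r_j=f(x^j)-f(p^j)\le g(x^j)-g(p^j)-\langle\nabla g(p^j),x^j-p^j\rangle\le A\tau^2.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:pos}]
For $n=2$, the ridge is locally the single point $\bar x$. Thus (i) follows from the three lemmas.

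For (ii), suppose that $\omega$ is not a singleton. Being connected, it is uncountable. By (i) it contains no smooth point, so it contains a ridge point $\bar x$. Near $\bar x$ all points of $\setC\setminus M$ are smooth, so $\omega$ is locally contained in the curve $M$.

The set $\omega$ must contain a nondegenerate arc of $M$. Otherwise there would be points of $M\setminus\omega$ on both sides of $\bar x$ and arbitrarily close to it. The part of $\omega$ between them would be open and closed in $\omega$, forcing $\omega=\{\bar x\}$. Apply Lemma \ref{lem:ridge} at an interior point of this arc. Lemma \ref{lem:two} then shows that $\{x^k\}$ converges, a contradiction.
\end{proof}

\section{Failure of DCA at Corners}\label{sec:neg}

\begin{theorem}\label{thm:neg}
Let $\setC$ be a closed convex set with a corner of dimension $m$, and let $g=\frac12\|\cdot\|^2$. In each case below there are a convex $h\in C^1(\R^n)$ and a point $x^0\in\setC$ such that Assumptions A and B and \eqref{PL} hold, and the DCA sequence behaves as stated.
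\begin{enumerate}
\item[(i)] Let $m\ge1$, and let $\delta_k\to0$ be any given positive sequence. Then $\{x^k\}$ converges to a global minimizer $x^\star$, but $f(x^k)-f(x^\star)\ge\delta_k$ and $\|x^k-x^\star\|\ge\delta_k$ for all large $k$.
\item[(ii)] Let $m\ge2$. Then the cluster set of $\{x^k\}$ is a simple closed curve of global minimizers.
\end{enumerate}
\end{theorem}

\subsection{Reduction to Gradient Descent}

Call a pair $(w,\{u^k\})$ \emph{admissible} if $w\in C^2(\R^m)$ has compact support,
\begin{equation}\label{eq:adm}
0\le w\le1,\qquad\|\nabla w\|\le\tfrac14,\qquad\|\nabla^2w\|\le\tfrac18,
\end{equation}
and
\[
u^{k+1}=u^k-w(u^k)\nabla w(u^k),\qquad0<w_k:=w(u^k)\to0.
\]
Thus $\{u^k\}$ is a gradient descent sequence for $F:=w^2/2$, which need not be a KL function. By \eqref{eq:adm}, $\nabla F$ is $\frac14$-Lipschitz. Hence
\begin{equation}\label{eq:gd}
F(u^k)-F(u^{k+1})\ge\tfrac78\ell_k^2,\qquad\ell_k:=\|u^{k+1}-u^k\|=\|\nabla F(u^k)\|\le w_k/4.
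\end{equation}

\begin{proposition}[Lifting]\label{prop:lift}
Let $\setC$ have a corner of dimension $m\ge1$, let $(w,\{u^k\})$ be admissible on $\R^m$, and let $g=\frac12\|\cdot\|^2$. Then there is a convex $h\in C^1(\R^n)$ such that $\min\Phi=0$, \eqref{PL} holds, and some DCA sequence in $\setC$ satisfies
\[
c\,w_k^2\le f(x^k)\le5c\,w_k^2,\qquad\|x^k-\Theta(u^k)\|\to0,
\]
for a constant $c>0$ and a continuous injective map $\Theta:\supp w\to\setC$.
\end{proposition}

\begin{proof}[Proof of Theorem \ref{thm:neg}]
For (i), lift the pair of Lemma \ref{lem:slow}. Then $x^k\to x^\star:=\Theta(0)$, $f(x^\star)=0$, and $f(x^k)/\delta_k\to\infty$. Since $f$ is locally Lipschitz, also $\|x^k-x^\star\|/\delta_k\to\infty$. For (ii), lift the pair of Lemma \ref{lem:spiral}. The cluster set is the image of a circle under $\Theta$, and $f$ vanishes on it.
\end{proof}

\subsection{Proof of the Lifting Proposition}

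We start from a function that equals $F$ along the corner and satisfies \eqref{PL} because it decreases away from the corner. At each intended iterate we subtract a small function that sends DCA to the opposite side of the cone $K$. The main point is to do this while keeping a steep feasible descent direction at every point.

\medskip\noindent\textbf{Step 1: Coordinates.}
Since DCA is here the projected gradient method for $f$, we may apply a rigid motion. Place the corner at $0$ and write $x=(u,\zeta)\in\R^m\times\R^{n-m}$, with $\ker Dz(0)=\R^m\times\{0\}$. Replacing $z$ and $K$ by linear images, we arrange that $\Xi(x):=(u,z(x))$ has $D\Xi(0)=I$.

Choose a linear form $\sigma$ that is positive on $K\setminus\{0\}$ and has norm at most $\frac18$. The base $\Sigma:=K\cap\{\sigma=1\}$ is compact, convex, and of dimension at least one. So there is a linear form $s_0$ with $s_0(\Sigma)=[0,1]$. Put $s_1:=\sigma-s_0$, and choose $d_0,d_1\in\Sigma$ with $s_0(d_0)=1$ and $s_0(d_1)=0$. Then
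\[
s_i\ge0\text{ on }K,\qquad s_i(d_i)=1,\qquad s_i(d_{1-i})=0\qquad(i=0,1).
\]
We also regard $\sigma$ and $s_i$ as functions of $x$ through $z(x)$, and $w$ as a function of $x$ through $u$.

Let $Q:=\supp w\times(K\cap\{\sigma\le1\})$. Fix an open ball $B$ about $0$ containing all points within distance $3$ of $Q$. Replacing $\setC$ by $\Lambda\setC$ replaces $\Xi$ by $\Lambda\Xi(\cdot/\Lambda)$, which tends to the identity in $C^2(\overline B)$ as $\Lambda\to\infty$. An example $h$ for $\Lambda\setC$ gives the example $\Lambda^{-2}h(\Lambda\,\cdot)$ for $\setC$. We may therefore assume
\[
\setC\cap B=\{x\in B:z(x)\in K\},\qquad\|\Xi-\mathrm{id}\|_{C^2(\overline B)}\le\varepsilon,
\]
with $\varepsilon>0$ as small as needed. Then $\Xi$ is a diffeomorphism from $B$ onto a set containing $Q$, its inverse is $2$-Lipschitz, and $\Xi^{-1}(Q)$ is at distance at least $1$ from the boundary of $B$. In this proof the constants $A$ depend on neither $k$ nor $\varepsilon$.

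On $B$, define
\[
q:=w-\sigma,\qquad f_0:=\tfrac12\max\{q,0\}^2.
\]
We have $\|\nabla q\|\le\frac12$ and $\|\nabla^2q\|\le\frac18+A\varepsilon$ on $B$, and $q\le1$ on $\setC\cap B$.

\medskip\noindent\textbf{Step 2: The iterates.}
Every $\ell_k$ is positive, because $0<w_k\to0$. For $k<l$, put $\delta:=\|u^k-u^l\|$. By \eqref{eq:gd},
\[
\tfrac78\ell_k^2\le F(u^k)-F(u^l)\le\ell_k\delta+\tfrac18\delta^2.
\]
This forces $\delta>\frac34\ell_k$, and then $\ell_l\le\ell_k+\delta/4<2\delta$. Hence
\begin{equation}\label{eq:sep}
\|u^k-u^l\|>(\ell_k+\ell_l)/4.
\end{equation}
Take numbers $a_k>0$ with $a_k+a_{k+1}\le\varepsilon\ell_k$; Step 3 imposes one more upper bound on each $a_k$. When working with the index $k$, write $s:=s_i$, $d:=d_i$ and $d':=d_{1-i}$, where $i=k\bmod2$. Set
\[
x^k=(u^k,\zeta^k):=\Xi^{-1}(u^k,6a_kd),\qquad B_k:=\{x:\|x-x^k\|\le\ell_k/4\}.
\]
Then $s(x^k)=\sigma(x^k)=6a_k$ and $s(x^{k+1})=0$. The balls $B_k$ lie in $B$ and are pairwise disjoint by \eqref{eq:sep}. Moreover,
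\begin{equation}\label{eq:q}
|q-w_k|\le6a_k+\ell_k/8\le w_k/10\qquad\text{on }B_k.
\end{equation}

\medskip\noindent\textbf{Step 3: The local perturbations.}
Let $\Gamma(\alpha,\beta)$ be the convolution of $\max\{0,\alpha,\beta\}$ with a smooth even probability density supported in the unit disc. It is smooth and convex. Writing $\Gamma_1,\Gamma_2$ for its partial derivatives, we have
\begin{itemize}
\item $0\le\Gamma\le\max\{0,\alpha+1,\beta+1\}$;
\item $\Gamma_1,\Gamma_2\ge0$ and $\Gamma_1+\Gamma_2\le1$;
\item $\Gamma_2=0$ if $\beta\le\alpha-2$, and $\Gamma=\beta$ near $(-1,2)$.
\end{itemize}
On $B$, define $D_k:=a_kw_k\,\Gamma(\alpha_k,\beta_k)$, where
\[
\alpha_k:=17-\frac{\sigma+5s}{2a_k}-\frac{\|u-u^k\|^2}{16a_kw_k},\qquad
\beta_k:=14-\frac{\sigma+s}{a_k}-\frac{\|u-u^k\|^2}{16a_kw_k}.
\]
On $\setC\cap B$ we have $0\le D_k\le18a_kw_k$. There, $D_k$ and $\nabla D_k$ vanish outside
\[
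\{x\in\setC\cap B:\ \sigma\le36a_k,\ \|u-u^k\|^2\le288a_kw_k\}.
\]
This set contains $x^k$ and has diameter at most $A\sqrt{a_k}$. We take $a_k$ so small that it lies in the interior of $B_k$. Convexity of $\Gamma$ and the bounds on its partial derivatives give
\begin{equation}\label{eq:D}
\nabla^2D_k\succeq-(\tfrac18+A\varepsilon)I,\qquad\|\nabla D_k\|\le Aw_k\qquad\text{on }B_k.
\end{equation}

At $x^k$ we have $(\alpha_k,\beta_k)=(-1,2)$. Therefore
\begin{align*}
\nabla(f_0-D_k)(x^k)&=(w_k-6a_k)\nabla q(x^k)+w_k\nabla(\sigma+s)(x^k)\\
&=(u^k-u^{k+1},0)+w_k\nabla s(x^k)-6a_k\nabla q(x^k).
\end{align*}
The gradient we want at $x^k$ is $x^k-x^{k+1}+w_k\nabla s(x^{k+1})$. The discrepancy is
\[
b^k:=(0,\zeta^k-\zeta^{k+1})+w_k\big(\nabla s(x^{k+1})-\nabla s(x^k)\big)+6a_k\nabla q(x^k).
\]
Now $\|z(x^k)-z(x^{k+1})\|\le A\varepsilon\ell_k$, so $\|x^k-x^{k+1}\|\le A\ell_k$. The maps $z-\zeta$ and $\nabla s$ are $A\varepsilon$-Lipschitz on $B$. It follows that $\|b^k\|\le A\varepsilon\ell_k$.

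Fix a smooth function $\kappa$ that is supported in the open unit ball and equals $1$ near $0$. Put
\[
E_k(x):=\langle b^k,x-x^k\rangle\,\kappa\big(4(x-x^k)/\ell_k\big).
\]
This function is supported in the interior of $B_k$, has gradient $b^k$ at $x^k$, and satisfies
\begin{equation}\label{eq:E}
|E_k|\le A\varepsilon w_k^2,\qquad\|\nabla E_k\|\le A\varepsilon w_k,\qquad\|\nabla^2E_k\|\le A\varepsilon.
\end{equation}

\medskip\noindent\textbf{Step 4: The DC decomposition.}
On $\setC\cap B$, define
\[
f:=f_0+\sum_k(E_k-D_k),\qquad G:=\nabla f_0+\sum_k\nabla(E_k-D_k).
\]
The summands have disjoint supports in $\setC\cap B$ and are bounded by $Aw_k\to0$, so both series converge uniformly. By \eqref{eq:q}, all terms vanish outside $\setC\cap B\cap\{q>0\}\subset\Xi^{-1}(Q)$. Extending by zero gives continuous, compactly supported maps $f$ and $G$ on $\setC$.

Along a unit-speed segment in $\setC$, each partial sum for $f$ has a Lipschitz derivative. By Step 1, \eqref{eq:D} and \eqref{eq:E}, its second derivative is almost everywhere at most $(\frac14+\frac18)+\frac18+A\varepsilon\le\frac34$. Integrating and passing to the limit,
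\begin{equation}\label{eq:upper}
f(x')\le f(x)+\langle G(x),x'-x\rangle+\tfrac38\|x'-x\|^2,\qquad\forall x,x'\in\setC.
\end{equation}
Lemma \ref{lem:ext} provides a convex $h\in C^1(\R^n)$ with $g-h=f$ and $\nabla(g-h)=G$ on $\setC$. In particular, $\partial^L\Phi=G+N_\setC$ on $\setC$. By Step 3,
\[
\nabla h(x^k)=x^k-G(x^k)=x^{k+1}-w_k\nabla s(x^{k+1}).
\]
The function $s$ is nonnegative on $\setC\cap B$ and zero at $x^{k+1}$, so $-\nabla s(x^{k+1})\in N_\setC(x^{k+1})$. Hence $P_\setC(\nabla h(x^k))=x^{k+1}$, and $\{x^k\}$ is the DCA sequence from $x^0$.

\medskip\noindent\textbf{Step 5: The PL inequality.}
From \eqref{eq:q}, \eqref{eq:E} and $0\le D_k\le A\varepsilon w_k^2$, we obtain
\begin{equation}\label{eq:size}
w_k^2/5\le f\le w_k^2\qquad\text{on }\setC\cap B_k.
\end{equation}
Thus $f\ge0$ on $\setC$, and $f$ vanishes at the cluster points of $\{x^k\}$. So $\min\Phi=0$.

Let $x\in\setC$ with $f(x)>0$, and write $z=z(x)$. Suppose that $\|e\|\le A$ and $z+te\in K$ for small $t>0$. Then $\hat e:=D\Xi(x)^{-1}(0,e)$ is tangent to $\setC$ at $x$. With $\partial_ef:=\langle G(x),\hat e\rangle$, it follows that
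\begin{equation}\label{eq:dir}
A\dist(0,\partial^L\Phi(x))\ge-\partial_ef.
\end{equation}
If $x$ lies in no $B_k$, take $e=d_0$. Then $\partial_ef=-q(x)=-\sqrt{2f(x)}$. If $x\in B_k$, then
\[
\partial_ef\le-q(x)\sigma(e)+w_k\Big[\Gamma_1\frac{\sigma(e)+5s(e)}2+\Gamma_2\big(\sigma(e)+s(e)\big)\Big]+A\varepsilon w_k,
\]
where $\Gamma_1,\Gamma_2$ are evaluated at $(\alpha_k(x),\beta_k(x))$.

$\rhd$ If $\Gamma_2\le\frac12$, take $e=d'$. Then $\sigma(e)=1$, $s(e)=0$, and $\Gamma_1/2+\Gamma_2\le\frac34$. By \eqref{eq:q},
\[
\partial_ef\le(-\tfrac9{10}+\tfrac34+A\varepsilon)w_k\le-w_k/10.
\]

$\rhd$ If $\Gamma_2>\frac12$, then
\[
-2<\beta_k-\alpha_k=-3+\frac{3s(z)-\sigma(z)}{2a_k}.
\]
So $z\ne0$ and $s(z)>\sigma(z)/3$. Take $e=d'-z/\sigma(z)$. It is bounded, being a difference of points of $\Sigma$, and $z+te=(1-t/\sigma(z))z+td'\in K$ for small $t>0$. Since $\sigma(e)=0$ and $s(e)<-\frac13$,
\[
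\partial_ef\le(-\tfrac16+A\varepsilon)w_k\le-w_k/10.
\]

By \eqref{eq:size}, every case gives $-\partial_ef\ge\sqrt{f(x)}/10$. Then \eqref{eq:dir} proves \eqref{PL}. Finally, \eqref{eq:size} gives the required bounds on $f(x^k)$, and $\Theta(u):=\Xi^{-1}(u,0)$ satisfies $\|x^k-\Theta(u^k)\|\le Aa_k\to0$. \qed

\paragraph*{Discussion}
\begin{itemize}
\item In the cone of positive semidefinite $N\times N$ matrices, a matrix of rank $N-2$ is a corner of dimension $N(N+1)/2-3$. Indeed, take for $z$ the $2\times2$ Schur complement of a positive definite block. Theorem \ref{thm:neg}(ii) therefore applies for every $N\ge3$.

\item The balls $B_k$ accumulate only on the cluster set $\omega$, so the restriction of $\nabla h$ to $\setC$ is locally Lipschitz away from $\omega$. Thus the Lipschitz hypothesis of \cite[Theorem 4.9]{Niu} cannot be relaxed to continuity even on $\omega$ alone. For compact $\setC$, Theorem \ref{thm:neg}(ii) and \cite[Theorem 3.1]{LPT} also show that \eqref{PL} does not imply the KL property of the potential used in \cite{LPT}.

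\item The rule \eqref{S} in Theorem \ref{thm:pos} cannot be replaced by $-y^k\in\partial^L(-h)(x^k)$. Take the half-space $\setC=\R^2\times\R_+$, the pair of Lemma \ref{lem:spiral}, and $f(u,z)=\frac12\max\{w(u)-z/8,0\}^2$. Then \eqref{PL} and \eqref{eq:upper} hold with $G=\nabla f$. Let $h_0$ come from Lemma \ref{lem:ext}, and put $h:=h_0+\max\{0,-z\}$. The choice $y^k=\nabla h_0(x^k)-(0,0,1)$ obeys the latter rule and generates the nonconvergent sequence $x^k=(u^k,0)$.

\item Our results do not classify all convex sets. For example, they leave open whether convergence is guaranteed on every convex body in $\R^3$, or on the product of a line with the three-dimensional second-order cone.
\end{itemize}

\appendix
\section{Useful Lemmas}

The first lemma is a simple convex extension result of Whitney type; see \cite{AM} for the general theory.

\begin{lemma}\label{lem:ext}
Let $\setC$ be nonempty, closed and convex. Let $f:\setC\to\R$ and $G:\setC\to\R^n$ be bounded and continuous, and satisfy \eqref{eq:upper}. Then there is a convex $h\in C^1(\R^n)$ with $h(x)=\frac12\|x\|^2-f(x)$ and $\nabla h(x)=x-G(x)$ for $x\in\setC$.
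\end{lemma}
\begin{proof}
Set
\[
h_1(x):=\max_{p\in\setC}\big\{\tfrac12\|x\|^2-\tfrac12\|x-p\|^2-f(p)-\langle G(p),x-p\rangle\big\}.
\]
Each function in braces is affine in $x$. For bounded $x$, the maximum can be restricted to a compact set of points $p$. Thus $h_1$ is finite and convex. For $x\in\setC$, \eqref{eq:upper} bounds the expression in braces by $\frac12\|x\|^2-f(x)-\frac18\|x-p\|^2$, so $p=x$ is the unique maximizer. By Danskin's theorem, $h_1$ is differentiable at $x$ and has the required value and gradient.

Let $\varpi$ be a smooth, even, compactly supported probability density on $\R^n$, and put
\[
H(x,r):=\int h_1(x+r\xi)\varpi(\xi)\,d\xi,\qquad h(x):=H\big(x,\dist(x,\setC)^2\big).
\]
The function $H$ is jointly convex and even in $r$, hence nondecreasing in $r\ge0$. Since $\dist(\cdot,\setC)^2$ is convex, so is $h$. Outside $\setC$, $h$ is differentiable because $H$ is smooth for $r>0$ and $\dist(\cdot,\setC)^2$ is $C^1$. Locally, $h-h_1=O(\dist(\cdot,\setC)^2)$, so $h$ has the same values and gradients as $h_1$ on $\setC$. A differentiable convex function is $C^1$.
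\end{proof}

The next two constructions contain a small factor $c$ that ensures \eqref{eq:adm}. To pass to a larger $m$, multiply $w$ by a cutoff in the extra variables that equals $1$ near $0$, decrease $c$, and start those variables at $0$. It therefore suffices to treat the smallest $m$.

\begin{lemma}\label{lem:slow}
For $m\ge1$ and any positive sequence $\delta_k\to0$, there is an admissible pair with $u^k\to0$ and $w_k^2/\delta_k\to\infty$.
\end{lemma}
\begin{proof}
Let $m=1$ and $I_j:=[4^{-j},2\cdot4^{-j}]$ for $j\ge1$. Choose a smooth $p_0\ge0$ whose zero set is the closed set $(-\infty,0]\cup\bigcup_jI_j$. The numbers $b_j:=\int_0^{4^{-j}}p_0$ are positive and tend to $0$. Choose positive integers $N_1<N_2<\cdots$ with $\delta_k\le b_j^3$ for $k\ge N_j$.

By summing bump functions with small enough coefficients, choose a smooth $p_1$ that is zero on $(-\infty,0]$, positive on $(0,\infty)$, and at most $4^{-j}/(2N_{j+1})$ on $I_j$. Let $w(u)$ be $c\int_0^u(p_0+p_1)$ times a nonnegative cutoff equal to $1$ on $[-1,2]$, with $c\in(0,1]$ small. Start at $u^0=1$.

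On $(0,1]$ we have $0<ww'\le u/16$, so $u^k$ decreases to $0$ and stays positive. The first iterate not exceeding $2\cdot4^{-j}$ is at least $\frac{15}8\,4^{-j}$. Each step from $I_j$ has length at most $4^{-j}/(2N_{j+1})$. Hence $u^k\ge4^{-j}$ for $k\le N_{j+1}$. For $N_j\le k\le N_{j+1}$ we obtain $w_k\ge cb_j$, and so $w_k^2/\delta_k\ge c^2/b_j\to\infty$.
\end{proof}

The last lemma is a version of the classical spiral example for gradient methods; see \cite{PdM,AMA}.

\begin{lemma}\label{lem:spiral}
For $m\ge2$, there is an admissible pair such that the cluster set of $\{u^k\}$ is a circle.
\end{lemma}
\begin{proof}
Let $m=2$. For $\|u\|>1$, write $u=(1+1/\tau)(\cos\phi,\sin\phi)$ and $\gamma:=\tau-\phi$. Let
\[
w:=c\exp(-\tau+2\sin\gamma)\quad\text{for }1<\|u\|\le3,\qquad w:=0\quad\text{for }\|u\|\le1,
\]
and cut $w$ off smoothly for $\|u\|>3$. This function is smooth and satisfies \eqref{eq:adm} for small $c>0$. For $\tau\ge1$,
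\[
\nabla F=w^2\big[(2\cos\gamma-1)\nabla\tau-2\cos\gamma\,\nabla\phi\big].
\]
Here $\nabla\tau\perp\nabla\phi$, $\|\nabla\tau\|=\tau^2$ and $0<\|\nabla\phi\|\le1$. In particular, $\nabla F\neq0$ there.

As $\tau\to\infty$, a gradient step has length $O(w^2\tau^2)$ with $w=O(e^{-\tau})$. So it stays outside the unit disc and changes $\tau$ and $\phi$ by $o(1)$, where $\phi$ is followed continuously along the steps. Since $\|\nabla^2\gamma\|=O(\tau^3)$, Taylor's formula gives, uniformly in $\gamma$,
\[
\gamma^+-\gamma=-w^2\tau^4\big(2\cos\gamma-1+o(1)\big).
\]
Hence there is $\tau_*\ge1$ such that, for $\tau\ge\tau_*$, a step changes $\gamma$ by at most $\frac14$, decreases it on $[-\frac14,0]$, and increases it on $[-\frac\pi2,-\frac\pi2+\frac14]$. Such a step preserves the condition $\gamma\in[-\frac\pi2,0]$.

Start with $\tau_0=\tau_*+2$ and $\gamma_0=0$. By \eqref{eq:gd}, $w_k\le w_0$, which forces $\tau_k\ge\tau_*$. By induction, $\gamma_k\in[-\frac\pi2,0]$ for all $k$. Also $\nabla F(u^k)\to0$ by \eqref{eq:gd}, so $\tau_k\to\infty$ and $0<w_k\to0$. Finally, $\phi_k=\tau_k-\gamma_k\to\infty$ with increments tending to $0$. The cluster set is therefore the unit circle.
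\end{proof}

\end{document}
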